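# Fed-STR: Federated RL of Log-Linear Policies with Rounds, Bits and Rollouts All Near-Optimal in the Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated reinforcement learning with verifiable rewards can approach centralized accuracy with heavily compressed updates, but how much communication it needs is not understood. We study this question for log-linear policies under two assumptions: the base policy passes every prompt with probability at least $\alpha$, and one feature direction separates correct from incorrect responses by a margin $\gamma$. A prompt may have many correct responses, so the problem is non-convex, and the clients' prompt distributions may differ arbitrarily. We propose Fed-STR, a protocol with shared randomness that reaches reward $1-\varepsilon$ using, simultaneously, $\tilde O(\gamma^{-2/3})$ rounds, $\tilde O(\gamma^{-2})$ bits per client, and $\tilde O(\gamma^{-2}\alpha^{-2}\varepsilon^{-4})$ rollouts. These bounds do not depend on the number of parameters, responses or clients. For constant $\alpha$ and $\varepsilon$, we prove lower bounds that match up to logarithmic factors. The rollout bound holds even for centralized learners. The bound on total uplink holds for every protocol that outputs a log-linear policy, and the round bound holds for every such protocol with polynomial communication and at least two clients.

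## 1 Introduction

Reinforcement learning (RL) with verifiable rewards, typically through GRPO (Shao et al., 2024), is a standard way to train language models to reason. When the prompts belong to different institutions, this training has to be federated. Guo et al. (2026) proposed Fed-GRPO, in which reward statistics control aggregation, local objectives and bandwidth. It comes close to centralized accuracy in experiments. Its theorem, however, guarantees only a neighborhood of a stationary point, and the neighborhood grows with compression. This leaves a basic question: *how little communication suffices to reach near-optimal reward with about as many rollouts as centralized training needs?*

Three difficulties arise together. First, **the objective is non-convex and is seen only through rollouts**. An incorrect response can stay invisible until another client's update makes it likely. Second, **saving rounds costs bits**. Accelerated methods rely on momentum, which amplifies compression errors. Third, **saving rounds costs rollouts**. Long steps move the policy far from the one that produced the samples.

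For log-linear policies with coverage $\alpha$ and margin $\gamma$, we show that none of these forces a trade-off in $\gamma$. Our protocol, **Fed-STR** (federated sketched trust regions), has three mechanisms: (i) **calibrated group models** turn rollouts into a convex function that is reliable where it is needed; (ii) **distributed momentum** leaves the momentum uncompressed on the clients; and (iii) **sketched trust-region aggregation** computes each step in a small random subspace.

Our contributions are as follows. i) We prove that, under these assumptions, Fed-STR reaches reward $1-\varepsilon$ with no drift or compression floor. ii) We show that it does so with $\tilde O(\gamma^{-2/3})$ rounds, $\tilde O(\gamma^{-2})$ bits per client and $\tilde O(\gamma^{-2}\alpha^{-2}\varepsilon^{-4})$ rollouts at once (Theorem 1). iii) We prove matching lower bounds in $\gamma$, for constant $\alpha,\varepsilon$ and protocols that output a log-linear policy using polynomial communication (Theorem 2).

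## 2 Preliminary

### 2.1 Policy Optimization with Verifiable Rewards

A prompt $q$ has a finite, arbitrarily large set of responses $o$. Each has a reward $r(q,o)\in\{0,1\}$ and a feature vector $\phi(q,o)\in\mathbb R^d$ with $\|\phi\|\le 1/2$. Given a base policy $\pi_0$, the log-linear policies are
$$\pi_\theta(o\mid q)\propto \pi_0(o\mid q)\exp\langle\theta,\phi(q,o)\rangle .$$
A *rollout* is one sample from $\pi_\theta(\cdot\mid q)$. For a sampled response, the learner sees its reward and features and can evaluate its probability under any parameter. GRPO uses such probabilities in its importance ratios.

### 2.2 Federated Learning

Client $k\in\{1,\dots,K\}$ can draw prompts from its own distribution $\mathcal D_k$. With $\mathcal D=\frac1K\sum_k\mathcal D_k$, the goal is to maximize
$$J(\theta)=\mathbb E_{q\sim\mathcal D}\,\mathbb E_{o\sim\pi_\theta(\cdot\mid q)}\,r(q,o).$$
In each round, the clients send self-delimiting bit strings to the server, which broadcasts a reply. All parties share random coins, and local arithmetic is exact. The server finally outputs a parameter $\theta$.

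## 3 Analysis on Federated RL Training

Three observations guide the design. Appendix B gives their precise forms.

**Observation 1: Freezing one correct rollout gives a convex model.** The log-odds of failure is a difference of two convex functions. Comparing the incorrect responses with one fixed correct response removes the concave part. Every gradient of the resulting model correlates with the separating direction, so momentum stays useful when the model changes. *This leads to calibrated group models.*

**Observation 2: Only the policy has to be public.** The momentum can remain a sum of private vectors. Compression noise then perturbs the next trial policy but is not added to the momentum. *This leads to distributed momentum.*

**Observation 3: A step of size $T$ needs only about $T$ dimensions.** Bounded features give a Hessian of trace at most one, so at most $T$ eigenvalues exceed $1/T$. Second-order information in $\tilde O(T)$ dimensions costs $\tilde O(T^2)$ bits, and $T\approx\gamma^{-2/3}$ steps cost $\tilde O(\gamma^{-2})$ bits. *This leads to sketched trust-region aggregation.*

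## 4 Methodology

Let $\alpha,\gamma$ be the constants of Assumptions 1 and 2 below, and let $\delta$ be the allowed failure probability. For a large absolute constant $C_0$, set
$$L=\Big\lceil C_0\ln\tfrac{2}{\alpha\gamma\varepsilon\delta}\Big\rceil,\quad \varepsilon_0=\tfrac\varepsilon4,\quad \Lambda=\tfrac{8L}{\alpha\varepsilon_0},\quad h_0=\lceil L\log_2\Lambda\rceil,\quad G=\lceil 8\Lambda L\rceil,$$
$$T=\lceil4h_0\gamma^{-2/3}\rceil,\qquad m=TL^2,\qquad M=T^2L^2,\qquad N=\lceil GT^2L^2/\varepsilon_0^2\rceil .$$
The letters $x,y,z$ denote rescaled parameters: $x$ stands for the policy $\pi_{x/L}$. A *Gaussian sketch* with $n$ rows is an $n\times d$ matrix with independent $\mathcal N(0,1/n)$ entries.

### 4.1 Calibrated Group Models

A *seed* $\xi$ consists of a prompt $q\sim\mathcal D$ and a Poisson process of points $(\tau_j,o_j)$, $\tau_j>0$, with intensity $d\tau\,\pi_0(o\mid q)$. Write $\phi_j=\phi(q,o_j)$. The *time* and *weight* of point $j$ at $x$ are
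$$t_j(x)=\tau_j\,\frac{\pi_0(o_j\mid q)}{\pi_{x/L}(o_j\mid q)},\qquad \omega_j(x)=t_j(x)^{-L}.$$
For fixed $x$, the times form a unit-rate Poisson process marked with independent rollouts of $\pi_{x/L}$. The normalizing constants cancel in ratios, so
$$\frac{\omega_j(z)}{\omega_i(z)}=\frac{\omega_j(x)}{\omega_i(x)}\exp\langle z-x,\phi_j-\phi_i\rangle. \tag{1}$$

For a *calibration level* $h\in\{0,\dots,h_0\}$, define
$$\ell_h(x;\xi)=\min\Big\{1,\;2^{-h}\frac{\sum_{j\text{ incorrect}}\omega_j(x)}{\max_{i\text{ correct}}\omega_i(x)}\Big\},\qquad F_h(x)=\mathbb E\,\ell_h(x;\xi).$$
If the earliest point is incorrect, then $\ell_0=1$. Hence $1-J(x/L)\le F_0(x)$. The protocol lowers $h$ from $h_0$ to $0$ while keeping $F_h$ small.

The *window* $W(c)=\{j:t_j(c)\le G\}$ is a group of about $G$ rollouts. Let $\ell^c_h$ be the loss computed from $W(c)$ alone, with value $1$ if $W(c)$ has no correct point.

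A client can sample $W(x)\cup W(y)$ exactly. It generates $W(x)$, then generates an independent copy of $W(y)$ and deletes from that copy the points with $t_j(x)\le G$.

Fix a current point $x$ and a trial point $y$. A seed is *active* if $\ell_h^x(x;\xi)<1$. Its *anchor* $i$ is then its earliest correct point at $x$, and we set
$$s_\xi(z)=2^{-h}\sum_{j\in W(x)\cup W(y),\ j\text{ incorrect}}\frac{\omega_j(z)}{\omega_i(z)} .$$
For an inactive seed, set $s_\xi\equiv1$. A batch of $N$ independent seeds gives the model
$$Z(z)=\frac1N\sum_\xi\Big(1+\frac{s_\xi(z)}{\varepsilon_0}\Big)=Z_{\rm const}+A(z),\qquad A(z)=\frac1{\varepsilon_0N}\sum_{\xi\text{ active}}s_\xi(z). \tag{2}$$
Let $Z^\circ$ be the same model built from $W(x)$ alone.

By (1), $Z$ is a positive combination of functions $e^{\langle a,z\rangle}$. We call the vectors $a$ its *atoms*. They satisfy $\|a\|\le1$, and $\ln Z$ is convex and 1-Lipschitz.

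The shared coins assign each seed to a uniformly random client. Thus $Z=\sum_kZ_k$, where $Z_k$ collects the terms of (2) owned by client $k$.

### 4.2 Distributed Momentum

Client $k$ stores a vector $v_k$, and the momentum is $v=\sum_kv_k$. An independent *pilot batch* of $N$ seeds defines a correction $g_0=\nabla Z^\circ_{\rm pilot}(x)/20$, which is also a sum of local vectors. With a fresh Gaussian sketch $U$ of $M$ rows, the trial point is
$$y=x+U^\top U(v-g_0). \tag{3}$$
Each client sends $U$ times its share of $v-g_0$, and the server broadcasts the sum.

### 4.3 Sketched Trust-Region Aggregation

With a fresh Gaussian sketch $S$ of $m$ rows, the parties compute
$$u=\arg\min_{\|u\|\le1}\ \ln Z(y+S^\top u)+\frac{\|u\|^2}{2T}. \tag{4}$$
Put $x'=y+S^\top u$, $g=\nabla\ln Z(x')$ and $b=\min\{1,1/(T\|Sg\|)\}$. The optimality condition for (4) is
$$u=-bT\,Sg,\qquad\text{where } b=1\text{ or }\|u\|=1. \tag{5}$$
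Client $k$ updates
$$v_k\leftarrow v_k-bT\,\frac{Z_k(x')}{Z(x')}\,\nabla\ln Z_k(x'), \tag{6}$$
so that $v\leftarrow v-bTg$. A client's aggregation weight is its share of the calibrated loss. Clients with no seeds in the batch leave $v_k$ unchanged.

### 4.4 Fed-STR Algorithm

Each iteration forms $y$, builds $Z$ and solves (4). If $A(x')\le1/h_0$, little signal remains at this level, so the protocol moves to $x'$ and lowers $h$. Otherwise it updates the momentum, and moves to $x'$ only if the model predicts an improvement. Appendix A lists the steps.

## 5 Convergence Analysis

We use two assumptions. Both are required for every prompt of every client.

**Assumption 1 (Coverage).** The base policy produces a correct response with probability at least $\alpha>0$.

**Assumption 2 (Margin).** There are a unit vector $w$, common to all prompts, and $\gamma\in(0,1]$ such that $\langle w,\phi(q,o^+)-\phi(q,o^-)\rangle\ge\gamma$ whenever $o^+$ is correct and $o^-$ is incorrect.

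Below, $\tilde O$ hides only powers of $\ln(2/(\alpha\gamma\varepsilon\delta))$. The proof is in Appendix B.

**Theorem 1.** *Let Assumptions 1 and 2 hold in the model of Section 2, and let $\varepsilon,\delta\in(0,1)$. With probability at least $1-\delta$, Fed-STR outputs $\theta$ with $J(\theta)\ge1-\varepsilon$. It uses*

- *$\tilde O(\gamma^{-2/3})$ rounds;*
- *$\tilde O(\gamma^{-2})$ bits sent or received by each client, over the whole run;*
- *$\tilde O(\gamma^{-2}\alpha^{-2}\varepsilon^{-4})$ rollouts, summed over all clients.*

*For constant $\alpha,\varepsilon,\delta$, the total uplink is $\tilde O(\min\{K,\gamma^{-2}\}\,\gamma^{-2})$ bits.*

The guarantee concerns the true reward. Rounds and bits per client depend only polylogarithmically on the accuracy and on the quality of the base policy.

## 6 Lower Bounds

Call a protocol *successful* if, on every instance satisfying the assumptions with $\alpha=1/2$ and margin $\gamma$, it outputs $\theta$ with $J(\theta)\ge0.99$ with probability at least $2/3$. The proof of the next result is in Appendix C.

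**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds for $\gamma\le c$ and $d\ge C\gamma^{-2}$. Suppose that a successful protocol uses at most $R\ge1$ rounds and $B\ge2$ uplink bits in total.*

1. *If $K\ge2$, then $R\ge c\,(\gamma\ln(B/\gamma))^{-2/3}$.*
2. *$B\ge c\,\min\{K,\ \gamma^{-2}/\ln(1/\gamma)\}\,\gamma^{-2}$.*
3. *The protocol needs at least $c\gamma^{-2}$ rollouts, even if $K=1$.*

*Parts 1 and 2 hold even if each client knows its own data completely and has unlimited computation.*

Part 1 shows that no polynomial bandwidth improves the round exponent of Fed-STR. Part 2 shows that no number of rounds improves its uplink beyond logarithmic factors.

## 7 Related Work

Fed-GRPO (Guo et al., 2026), FGRPO (Chen et al., 2026) and PubSwap (Nayak et al., 2026) are federated methods for neural policies. Fed-STR is a different algorithm, for the narrower log-linear class studied by Foster et al. (2025). Mousavi-Hosseini and Erdogdu (2026) analyze centralized policy gradient for linear autoregressive policies with a margin and a unique correct response. They obtain $\tilde O((\alpha^{-1}+\varepsilon^{-1})\gamma^{-2})$ reward queries, which is better than our bound in $\alpha$ and $\varepsilon$, using $\tilde O(\gamma^{-2}/\varepsilon)$ sequential updates.

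The exponent $2/3$ is known for convex problems. It comes from ball acceleration (Carmon et al., 2020), which builds on Monteiro and Svaiter (2013). It is also the matrix-vector complexity of linear separation (Karmarkar et al., 2026; Kornowski and Shamir, 2024; Wu and Fang, 2026). After projection to $\tilde O(\gamma^{-2})$ dimensions, sending one vector per iteration of such a method costs $\tilde O(\gamma^{-8/3})$ bits. The distributed perceptron (Balcan et al., 2012) has a round bound of $O(\gamma^{-2})$. We know of no earlier protocol that attains our round and bit bounds together, even for convex problems.

Several ingredients are borrowed:

- The Poisson coupling is from Maddison et al. (2014) and Li and El Gamal (2018).
- Freezing an anchor is the concave-convex step of Yu and Joachims (2009).
- The capped loss with a moving level resembles BrownBoost (Freund, 2001).
- Shared Gaussian directions and the role of the Hessian trace appear in CORE (Yue et al., 2023).
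- The factor $b$ is related to the momentum damping of Carmon et al. (2022).
- Our round lower bound places pointer chasing (Nisan and Wigderson, 1993) in a chain like that of Kornowski and Shamir. Our bit lower bound uses a second-moment argument in the spirit of Braverman et al. (2020).

## 8 Conclusion

For log-linear policies with coverage and a margin, one protocol is near-optimal in $\gamma$ for rounds, bits and rollouts together. We do not claim that its dependence on $\alpha$ and $\varepsilon$ is optimal, and we have not evaluated it experimentally. Trainable features and rewards that are not linearly separable remain outside the analysis.

## A Fed-STR Algorithm

Start with $x=0$, $h=h_0$ and every $v_k=0$. While $h>0$, repeat:

1. Draw a pilot batch at $x$ and a sketch $U$. Compute $y$ by (3).
2. Draw a fresh main batch with windows $W(x)\cup W(y)$. Form $Z$, $A$ and $Z^\circ$.
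3. Draw $S$, solve (4), and set $x'=y+S^\top u$.
4. Take one of two steps.
   - *Calibration step.* If $A(x')\le1/h_0$, set $x\leftarrow x'$ and $h\leftarrow h-1$.
   - *Momentum step.* Otherwise apply (6), and set $x\leftarrow x'$ if $Z(x')<Z^\circ(x)$.

Return $\theta=x/L$. The protocol aborts if it would exceed a resource bound derived in Appendix B.5.

## B Proof of Theorem 1

Write $\nu=1/(TL)$. Constants denoted by $C$ or $O(\cdot)$ are absolute and independent of $C_0$. Since $T,G,N$ are polynomial in $L/(\alpha\gamma\varepsilon)$, a large $C_0$ makes any fixed power of $TGN$ at most $e^{L/4}$. "With high probability" means except with probability $(TGN)^{O(1)}e^{-L/2}$. Messages are exact real numbers until Appendix B.5.

We use three standard facts. In the first two, $S$ is a Gaussian sketch with $n$ rows, and each bound fails with probability at most $2e^{-s}$ for $s\ge1$ (Vershynin, 2018).

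- **(F1)** For fixed $a,a'$: $|\langle a,(S^\top S-I)a'\rangle|\le C\|a\|\|a'\|(\sqrt{s/n}+s/n)$.
- **(F2)** On a fixed subspace of dimension $k$, all $a$ satisfy $\|Sa\|\ge(1-C\sqrt{(k+s)/n})\|a\|$. For a fixed matrix $Q$ and $s\le n$, $\|SQ\|_{\rm op}\le C(\|Q\|_{\rm op}+\|Q\|_F/\sqrt n)$.
- **(F3)** (Maurer, 2016) If each $\psi_i$ is $\lambda$-Lipschitz in Euclidean norm and the $\epsilon$'s are independent random signs, then
$$\mathbb E\sup_{\|u\|\le1}\sum_i\epsilon_i\psi_i\big((\langle u,a_{ij}\rangle)_j\big)\le\sqrt2\,\lambda\,\mathbb E\Big\|\sum_{i,j}\epsilon_{ij}a_{ij}\Big\|.$$

### B.1 The Calibrated Loss

**Lemma 1.** $F_{h_0}(0)\le\varepsilon_0$.

*Proof.* By Assumption 1, a correct point arrives by time $L/\alpha$, except with probability $e^{-L}$. For any $\rho>0$, Markov's inequality gives
$$\Pr\Big[\sum_jt_j^{-2}>\rho^{-2}\Big]\le\Pr\big[\min_j t_j<\rho\big]+\rho^2\int_\rho^\infty t^{-2}dt\le2\rho .$$
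Take $\rho=\varepsilon_0/4$. Outside these two events, $\sum_j\omega_j\le(\sum_jt_j^{-2})^{L/2}\le\rho^{-L}$, so
$$\ell_{h_0}\le\Lambda^{-L}\big(L/(\alpha\rho)\big)^L=2^{-L}.$$
Hence $F_{h_0}(0)\le\varepsilon_0/2+e^{-L}+2^{-L}\le\varepsilon_0$. ∎

Fix a center $c$, and number a seed's points by increasing $t_j=t_j(c)$. The seed is *regular at $c$* if $t_1\le L$ and $t_j\ge j/2$ for all $j>2G$. Since $\Pr[t_j<j/2]\le e^{-j/6}$, regularity fails with probability at most $2e^{-L}$. A regular seed has $1\le|W(c)|\le2G$.

Call a vector $\Delta$ *moderate* for the seed if $|\langle\Delta,\phi_j\rangle|\le1+\ln j$ for all $j$.

**Lemma 2.** *Let the seed be regular at $c$, let $\Delta$ be moderate, and put $z=c+\Delta$. Then*
$$\sum_{j\notin W(c)}\omega_j(z)\le2^{-L-h_0}\,\omega_1(z), \tag{7}$$
*and $|\ell_h(z;\xi)-\ell^c_h(z;\xi)|\le2^{-L}$ for $0\le h\le h_0$.*

*Proof.* A point outside the window has $t_j\ge\max\{G,j/2\}$. By (1),
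$$\sum_{j\notin W(c)}\frac{\omega_j(z)}{\omega_1(z)}\le e^2L^L\sum_{j\ge1}\frac{j}{\max\{G,j/2\}^L}\le CG^2(L/G)^L\le CG^2(8\Lambda)^{-L}.$$
This gives (7), because $2^{h_0}\le2\Lambda^L$.

If point 1 is correct, the two losses have the same denominator. Their numerators differ by at most $2^{-L}$ times that denominator.

Suppose point 1 is incorrect. If the heaviest correct point at $z$ lies outside the window, then (7) shows that both losses equal 1. Otherwise the denominators agree and the numerators differ by a factor of at most $1+2^{-L}$. ∎

### B.2 Accuracy of the Model

Let $\Phi=1+F_h(x)/\varepsilon_0$, evaluated at the start of an iteration.

**Lemma 3.** *Suppose $\Phi\le4.5$ and $\|v\|\le4\sqrt T$. With high probability:*

*(a) $Z^\circ(x)\le\Phi+O(\nu)\le5$.*

*(b) $Z(y-v)\le Z^\circ(x)+O(\nu)$.*

*(c) For all $z=y+S^\top u$ with $\|u\|\le1$, and both $\iota\in\{0,1\}$,*
$$1+F_{h-\iota}(z)/\varepsilon_0\le Z_{\rm const}+2^\iota A(z)+O(\nu).$$

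*Proof.* The main batch is independent of $y$. Thus, with high probability, all its seeds are regular at both $x$ and $y$.

**(a)** We have $Z^\circ(x)=1+\frac1{\varepsilon_0N}\sum_\xi\ell^x_h(x;\xi)$. Apply Hoeffding's inequality and Lemma 2 with $\Delta=0$, noting that $\sqrt{L/N}/\varepsilon_0\le\nu$. The same bound holds for the pilot batch. Since atoms have norm at most one, it follows that $\|g_0\|\le1/4$.

**(b)** The vector $\varepsilon_0\nabla Z^\circ(x)$ is an average of independent vectors of norm at most one. By the bounded differences inequality, the gradients of the two batches differ by $O(\nu)$. That is, $\|\nabla Z^\circ(x)-20g_0\|=O(\nu)$.

Write $y-v=x+\Delta$, where
$$\Delta=-g_0+\zeta,\qquad\zeta=(U^\top U-I)(v-g_0).$$
The sketch $U$ is independent of both batches. By (F1), $|\langle a,\zeta\rangle|\le\sigma\|a\|$ for every atom $a$ of $Z^\circ$ and for $a=\nabla Z^\circ(x)$, where
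$$\sigma=C\sqrt{TL/M}=C\sqrt\nu.$$
Applying (F1) to each $\phi_j$ with $s=L+2\ln j$ also shows that $\Delta$ is moderate for every seed of the batch.

Each atom of $Z^\circ$ has $|\langle a,\Delta\rangle|\le\|g_0\|+\sigma\le1$. Using $e^t\le1+t+t^2$ for $|t|\le1$,
$$\begin{aligned}Z^\circ(x+\Delta)-Z^\circ(x)&\le\langle\nabla Z^\circ(x),\Delta\rangle+5(\|g_0\|+\sigma)^2\\&\le-10\|g_0\|^2+20\sigma\|g_0\|+10\sigma^2+O(\nu)\\&\le 20\sigma^2+O(\nu)=O(\nu).\end{aligned}$$

It remains to bound $Z-Z^\circ$ at $x+\Delta$. In an active seed, the first point at $x$ is either the anchor $i$, or is incorrect with $2^{-h}\omega_1(x)<\omega_i(x)$. In both cases $2^{-h}\omega_1/\omega_i\le e$ at $x+\Delta$. By (7), the points outside $W(x)$ add at most $e2^{-L}$ to $s_\xi(x+\Delta)$. This proves (b).

**(c)** Condition on $y$, and number the points by their times at $y$. Call a seed *good* if it is regular at $y$, $\|S\phi_j\|\le1$ for $j\le2G$, and $\|S\phi_j\|\le1+\ln j$ for all $j$. For a good seed, $S^\top u$ is moderate whenever $\|u\|\le1$.

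By (F1) with $s=L+2\ln j$, a seed is bad with probability $O(e^{-L})$, jointly over the seed and $S$. With high probability, therefore, the whole batch is good and, by Markov's inequality, $\Pr[\text{bad}\mid S]\le e^{-L/2}$.

Fix $S$ and consider the function
$$u\mapsto\ell^y_{h-\iota}(y+S^\top u;\xi)\,\mathbf 1\{\xi\text{ is good}\}.$$
It takes values in $[0,1]$ and depends on at most $2G$ numbers $\langle u,S\phi_j\rangle$. It is 2-Lipschitz in these numbers, because log-sum-exp, maximum and $t\mapsto\min\{1,e^t\}$ are all 1-Lipschitz.

By symmetrization, (F3) and bounded differences, its batch average is within $C\sqrt{(G+L)/N}=O(\varepsilon_0\nu)$ of its mean, uniformly in $u$. Lemma 2 then gives
$$F_{h-\iota}(z)\le\frac1N\sum_\xi\ell_{h-\iota}(z;\xi)+O(\varepsilon_0\nu).$$

Inactive seeds have loss at most $1=s_\xi$. For an active good seed, we claim that
$$\ell_{h-\iota}(z;\xi)\le2^\iota s_\xi(z)+2^{-L}.$$
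The denominator of the loss is at least the anchor's weight, so the points of $W(y)$ contribute at most $2^\iota s_\xi(z)$. By (7), the remaining points add at most $2^{-L}$ if point 1 is correct. If point 1 is incorrect, they increase the numerator by a factor of at most $1+2^{-L}$. The claim follows because the loss is capped at one. Averaging over the batch proves (c). ∎

### B.3 The Sketch Preserves the Gradient Norm

The gradient $g$ depends on $S$, so (F1) does not apply to it directly.

**Lemma 4.** *With high probability, $\|g\|\le1.2\,\|Sg\|+C\sqrt L/m$.*

*Proof.* Condition on $Z$ and $y$. There are at most $4GN+1$ atoms, and by (F1) all of them satisfy $\|Sa\|\le2$. Let $P$ denote projection onto the unit ball.

Let $\Delta^*$ minimize $\ln Z(y+\Delta)+\|\Delta\|^2/(2T)$ over the unit ball of $\mathbb R^d$, and put $g^*=\nabla\ln Z(y+\Delta^*)$. Both are independent of $S$. We have $\Delta^*=P(-Tg^*)$ and $u=P(-TSg)$.

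Set $u^*=P(-TSg^*)$. By (F1), $\|Sg^*\|=(1+O(\sqrt{L/m}))\|g^*\|$. Hence $u^*$ is $S\Delta^*$ times a scalar $1+O(\sqrt{L/m})$. Using (F1) again,
$$\max_a|\langle a,S^\top u^*-\Delta^*\rangle|\le C\sqrt{L/m}. \tag{8}$$

Let $p_a$ and $p_a^*$ be the shares of atom $a$ in $Z(x')$ and $Z(y+\Delta^*)$. Then $g=\sum_ap_aa$, $g^*=\sum_ap^*_aa$ and $|\ln(p_a/p_a^*)|\le6$. With $\chi^2=\sum_a(p_a-p_a^*)^2/p_a^*$, we obtain
$$\begin{aligned}e^{-6}\chi^2&\le\sum_a(p_a-p_a^*)\ln\frac{p_a}{p_a^*}=\langle g-g^*,S^\top u-\Delta^*\rangle\\&\le\langle g-g^*,S^\top u^*-\Delta^*\rangle\le C\chi\sqrt{L/m}.\end{aligned}$$
The second inequality holds because $P$ is monotone, so that $\langle S(g-g^*),u-u^*\rangle\le0$. The last uses (8) and $\|p-p^*\|_1\le\chi$. Therefore $\chi\le C\sqrt{L/m}$.

Let $Q$ have columns $\sqrt{p_a^*}\,a$. It is independent of $S$, $\|Q\|_F\le1$, and $g-g^*=Q\beta$ for a vector $\beta$ of norm $\chi$.

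Let $E$ be the span of $g^*$ and the top $\lfloor cm\rfloor$ left singular vectors of $Q$, for a small absolute constant $c$. Let $Q_\perp$ be the component of $Q$ orthogonal to $E$. Then $\|Q_\perp\|_{\rm op}\le C/\sqrt m$.

By (F2), $\|SQ_\perp\|_{\rm op}\le C/\sqrt m$, and $\|a\|\le1.2\|Sa\|$ for all $a\in E$. Since $g-Q_\perp\beta\in E$,
$$\|g\|\le1.2\big(\|Sg\|+\|SQ_\perp\beta\|\big)+\|Q_\perp\beta\|\le1.2\|Sg\|+C\chi/\sqrt m.\qquad∎$$

### B.4 The Energy Argument

Let $v^*=\sqrt T\,w$, and define
$$\mathcal E=\ln\Phi+\frac{\|v-v^*\|^2}{2T}\ \ge0 .$$
Consider an iteration in which the hypotheses and conclusions of Lemmas 3 and 4 hold.

**Calibration step.** We have $Z_{\rm const}\le Z^\circ(x)$. By Lemma 3(a), and Lemma 3(c) with $\iota=1$, $\Phi$ increases by at most $2/h_0+O(\nu)$. So does $\mathcal E$, because $\Phi\ge1$ and $v$ is unchanged.

**Momentum step.** Let $D=\ln Z(x')-\ln Z^\circ(x)$. The protocol moves exactly when $D<0$. By Lemma 3(a) and (c),
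$$\ln\Phi_{\rm new}-\ln\Phi\le\min\{0,D\}+O(\nu)\le bD+O(\nu). \tag{9}$$
The second term of $\mathcal E$ changes by
$$-b\langle g,v\rangle+b\langle g,v^*\rangle+\frac{(bT\|g\|)^2}{2T}. \tag{10}$$
We bound these three summands in turn.

First, convexity of $\ln Z$ gives $\ln Z(y-v)\ge\ln Z(x')-\langle g,v+S^\top u\rangle$. With Lemma 3(b) and (5), this yields
$$-b\langle g,v\rangle\le-bD-\|u\|^2/T+O(\nu).$$

Second, every atom of $A$ has $\langle a,w\rangle\le-\gamma$ by Assumption 2. Since $A(x')>1/h_0$ and $Z_{\rm const}\le5$, we have $A(x')/Z(x')\ge1/(6h_0)$. Using $T^{3/2}\ge8h_0/\gamma$,
$$b\langle g,v^*\rangle\le-\frac{b\gamma\sqrt T}{6h_0}\le-\frac bT .$$

Third, Lemma 4 and (5) give $bT\|g\|\le1.2\|u\|+O(1/L)$. So the last summand is at most $0.72\|u\|^2/T+O(\nu)$.

Adding (9) and (10), the terms $bD$ cancel. Since $b=1$ or $\|u\|=1$,
$$\mathcal E_{\rm new}-\mathcal E\le-\frac{0.28\|u\|^2+b}{T}+O(\nu)\le-\frac1{5T}.$$

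**Induction.** Initially $\Phi\le2$ and $\mathcal E\le1.2$, by Lemma 1. There are at most $h_0\le T$ calibration steps. By (9), a momentum step raises $\Phi$ by at most $O(\nu)$. During the first $21T$ iterations, therefore,
$$\Phi\le2+2+O(T\nu)\le4.5,\qquad\mathcal E\le1.2+2+O(T\nu)<4 .$$
The second bound gives $\|v\|\le\sqrt T+\sqrt{8T}\le4\sqrt T$. Hence the hypotheses of Lemma 3 persist.

Because $\mathcal E\ge0$, there are fewer than $20T$ momentum steps. The protocol thus reaches $h=0$ within $21T$ iterations, and then
$$1-J(x/L)\le F_0(x)\le3.5\,\varepsilon_0\le\varepsilon .$$
A union bound over the iterations gives failure probability at most $\delta$.

### B.5 Implementation and Cost

**Solving (4).** The Hessian of $u\mapsto\ln Z(y+S^\top u)$ is the covariance of $Sa$ under the atoms' shares. On the unit ball, these shares stay within a factor $e^4$ of their values at $u=0$. The Hessian of the objective in (4) therefore lies between $e^{-4}H$ and $e^4H$, where $H$ is its value at zero. Also $I/T\preceq H\preceq5I$.

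Projected gradient descent in the norm of $H$, with step $e^{-4}$, thus converges linearly at an absolute rate. It reaches accuracy $e^{-2L}$ in $O(L)$ steps.

In each step, a client sends the value of $u\mapsto\ln Z_k(y+S^\top u)$ and its $m$ partial derivatives. In the first step it also sends the $m\times m$ Hessian. These determine the global gradient and $H$. The tests in step 4 and the update (6) need $O(1)$ further numbers.

**Precision.** With high probability, every transmitted number has magnitude at most $e^L$:

- On the trust region, $\ln Z_k\in[-\ln N,\,4\sqrt T+4]$ for a client that owns a seed, by Lemma 3(b) and the Lipschitz bound.
- The sketched derivatives are bounded because $\|Sa\|\le2$.
- Each $\|v_k\|$ is $O(T^2)$ by (6), so (F1) bounds the messages in (3).

Round every number to accuracy $e^{-10L}$, which takes $O(L)$ bits.

Rounding in (3) adds a vector $U^\top\eta$ to $y$, with $\|\eta\|\le e^{-5L}$. The point $y$ is still independent of the main batch. Each inner product $\langle a,\zeta\rangle$ in Lemma 3(b) changes by at most $\|\eta\|\|Ua\|$, which (F1) shows is absorbed by the stated bounds.

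Errors in the inner solver sum geometrically. The quantities $\ln Z$, $\ln A$ (when $A\not\equiv0$), $g$ and $b$ are $O(T)$-Lipschitz in $u$. So the actual update differs from the exact one by $O(e^{-L})$, which the $O(\nu)$ terms absorb. Lemma 3(c) covers the approximate minimizer, which we keep in the unit ball. Rounding in the two tests changes (9) by $O(\nu)$ and is covered by the slack in $T^{3/2}\ge8h_0/\gamma$. Each iteration is analyzed from its actual starting state, so no further errors propagate.

**Totals.** One iteration uses $O(L)$ rounds, $O(NG)$ rollouts, and
$$O\big((M+m^2+mL)L\big)=\tilde O(T^2)$$
bits per client. Multiplying by $21T$ gives the three bounds of the theorem. A client that has never owned a seed sends nothing, so at most $\min\{K,42TN\}$ clients ever send. This gives the bound on total uplink. ∎

## C Proof of Theorem 2

Parts 1 and 2 use prompts of the following form. Given a finitely supported distribution $\mu$ on the unit ball, take one correct response with feature $0$ and base probability $1/2$. For each $a$, take an incorrect response with feature $-a/2$ and base probability $\mu(a)/2$.

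The margin of a unit vector $w$ is then $\frac12\min_a\langle w,a\rangle$. Call the prompt *solved* if its pass rate is at least $0.8$. With $\vartheta=\theta/2$, this means
$$\mathbb E_{a\sim\mu}\,e^{-\langle\vartheta,a\rangle}\le1/4 . \tag{11}$$

### C.1 Rounds

In pointer chasing, Alice holds $f_A$ and Bob holds $f_B$, both maps from $[n]$ to $[n]$. Let $f_t=f_A$ for odd $t$ and $f_t=f_B$ for even $t$. Set $i_0=1$ and $i_t=f_t(i_{t-1})$.

Mao et al. (2025) prove the following. A public-coin protocol with at most $k-1$ alternating messages, starting with Alice, needs $\Omega(n/k)$ bits to compute the parity of $i_k$ with probability $2/3$ on every input.

We may assume $R\le\gamma^{-2/3}$. Take $k=2R+2$ and an even $n=\Theta(kB)$ for which this lower bound exceeds $B+1$. Put $\lambda=\ln(kn)=O(\ln(B/\gamma))$.

Use mutually orthogonal blocks of coordinates, one for each level:

- Level $0$ has one unit vector $b_{0,1}=b_0$.
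- Each level $0<t<k$ has unit vectors $b_{t,1},\dots,b_{t,n}$ whose pairwise inner products are at most $1/(32k)$ in absolute value. Random sign vectors in dimension $O(k^2\lambda)$ provide these.
- Level $k$ has orthonormal vectors $e_0,e_1$, and $b_{k,i}=e_{i\bmod2}$.

Each player builds one prompt. Half of its $\mu$ is placed on $b_0/(60k\lambda)$. The other half is uniform on $(1.5\,b_0-e_0-e_1)/3$ and the vectors
$$\tfrac13\Big(b_{t,f_t(i)}-b_{t-1,i}+\frac{b_0}{8k}\Big),$$
for all $t$ belonging to that player and all indices $i$ of level $t-1$. Give Alice's prompt to $\lfloor K/2\rfloor$ clients and Bob's to the others.

The vector $\sum_{t=0}^kb_{t,i_t}$ has norm $\sqrt{k+1}$. Its inner product with each listed vector is at least $1/(60k\lambda)$. The margin is therefore at least
$$\gamma'=\frac1{120\,k\lambda\sqrt{k+1}}.$$

Suppose $\gamma'\ge\gamma$. Then the dimension is $O(k^3\lambda)=O(\gamma^{-2})$, so the instance is admissible. If $J\ge0.99$, both prompts are solved. Write $V=\langle\vartheta,b_0\rangle$. Then (11) gives $V\ge60k\lambda\ln2>36k\lambda$.

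Every other listed vector has mass at least $1/(4kn)$, so (11) gives $\langle\vartheta,a\rangle\ge-\lambda$ for each of them. Summing along the pointer path, and using the vector that involves $e_0+e_1$,
$$\langle\vartheta,b_{k,i_k}\rangle\ge\tfrac78V-3k\lambda,\qquad\langle\vartheta,e_0+e_1\rangle\le\tfrac32V+3\lambda .$$
Hence the coordinate of the true parity exceeds the other by at least $V/4-9k\lambda>0$.

Alice and Bob can both simulate the server. They thus compute the parity with $2R+1=k-1$ messages and $B+1$ bits, which is a contradiction. So $\gamma'<\gamma$, and this rearranges to part 1. ∎

### C.2 Bits

Let $n=\lfloor\gamma^{-2}/16\rfloor-4$ and $K'=\min\{K,\lfloor c'n/\ln n\rfloor\}$, for a small constant $c'$. Split the clients into $K'$ nearly equal groups. Group $i$ holds an independent uniform vector $X_i\in\{\pm1\}^n$.

Work in $\mathbb R\times\mathbb R^n$ with basis $e_0,\dots,e_n$. The prompt of group $i$ spreads half of $\mu$ uniformly over the vectors $(e_0\pm e_j)/2$, $j\ge1$. It puts the other half on
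$$a_i=\tfrac12\big(-1,\ 6\sqrt{K'}\,X_i/n\big).$$

*The instance is admissible with high probability.* Let $s=\operatorname{sign}(\sum_iX_i)$, coordinatewise. Then $\langle s,X_i\rangle$ is a sum of $n$ independent terms in $[-1,1]$. Each has mean
$$\frac1{K'}\,\mathbb E\Big|\sum_{i'}X_{i'1}\Big|\ge\frac1{\sqrt{3K'}},$$
by the fourth-moment bound for random signs. By Hoeffding's inequality, with probability at least $0.99$ all $i$ satisfy $\langle s,X_i\rangle\ge n/(2\sqrt{K'})$. On that event, $(2,s)$ has inner product at least $1/2$ with every listed vector, so the margin is at least $1/(4\sqrt{n+4})\ge\gamma$. On the remaining inputs, stop the protocol after $B$ bits.

*A solution correlates with the data.* Write $\vartheta=(\vartheta_0,\vartheta')$, and suppose prompt $i$ is solved. By (11) and the convexity of $t\mapsto\cosh\sqrt t$,
$$\cosh\frac{\|\vartheta'\|}{2\sqrt n}\le\frac1n\sum_{j=1}^n\cosh\frac{\vartheta_j}2\le\frac12e^{\vartheta_0/2}.$$
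Hence $\vartheta_0>\|\vartheta'\|/\sqrt n$. Inequality (11) also gives $\langle\vartheta,a_i\rangle>0$. Together these imply
$$\big\langle\vartheta'/\|\vartheta'\|,\,X_i\big\rangle\ge\tfrac16\sqrt{n/K'} . \tag{12}$$

*This correlation costs bits.* Append one bit per group stating whether its prompt is solved. Let $\Pi$ be the resulting transcript, including the shared coins. It determines $\vartheta$ and the set $\mathcal S$ of solved groups. Put $m_i=\mathbb E[X_i\mid\Pi]$.

If $J\ge0.99$, then $|\mathcal S|\ge K'/2$, and this has probability at least $1/2$. Taking conditional expectations in (12) gives
$$\mathbb E\Big\|\sum_{i\in\mathcal S}m_i\Big\|^2\ge\frac{nK'}{288}.$$

Let $X$ be the matrix with rows $X_i$. By Pinsker's inequality and subadditivity of entropy,
$$\sum_i\mathbb E\|m_i\|^2\le2I(X;\Pi)\le2(B+K').$$
The $X_i$ remain independent given $\Pi$, because each message depends on only one of them and on the earlier transcript. The cross terms therefore satisfy
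$$\mathbb E\sum_{i\ne i'\in\mathcal S}\langle m_i,m_{i'}\rangle=\mathbb E\sum_{i\ne i'\in\mathcal S}\langle X_i,X_{i'}\rangle\le K'\,\mathbb E\|XX^\top-nI\|_{\rm op}\le CK'\sqrt{nK'},$$
where the last step is Theorem 4.6.1 of Vershynin (2018).

Combining the three displays,
$$\frac{nK'}{288}\le2(B+K')+CK'\sqrt{nK'}.$$
For small $c'$, this gives $B=\Omega(nK')$. ∎

### C.3 Rollouts

Take $n=\lfloor\gamma^{-2}\rfloor$ equally likely prompts. Prompt $j$ has two responses with features $\pm e_j/2$ and equal base probabilities. An independent fair sign decides which is correct. The margin is $1/\sqrt n\ge\gamma$.

After at most $n/2$ rollouts, at least half of the signs are unobserved. Given the learner's view, the average pass rate on those prompts has mean $1/2$. Reaching $J\ge0.99$ requires this average to be at least $0.98$. By Markov's inequality, this has probability at most $0.5/0.98<2/3$. ∎
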